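# How Many Witnesses Are Needed to Diagnose an Infeasible Network Flow Problem?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A witness to the infeasibility of a network flow problem is a set of nodes whose net supply exceeds the capacity of the arcs leaving it. Aggarwal, Hao and Orlin gave a fast algorithm for finding one minimal witness, and proposed it as the core of a diagnostic system. We study how many witnesses such a system needs. Given a set of suspect nodes, call a subset of them a *repair* if it meets every witness. A *complete diagnosis* is a family of witnesses that rules out every subset that is not a repair. We construct networks with n nodes, small integer data and fewer than n minimal repairs in which every complete diagnosis contains $n^{\Omega(\log n/\log\log n)}$ witnesses. The suspect nodes in these networks are the demand nodes. We then show that the exponent is optimal up to a factor of $O(\log\log n)$: for any suspect set and any real data, a network with R minimal repairs has a complete diagnosis with $(nR)^{O(\log n)}$ witnesses. The known bound for polymatroids has an exponent that grows with the size of the data. The same method shows that a network whose minimal repairs are k disjoint pairs of nodes must have $2^{\Omega(k)}$ nodes, whatever its capacities.

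**Keywords:** Network flows, infeasibility, minimal witness, lower bounds, hypergraph transversals

## 1 Introduction

The user of an infeasible model wants to know why it is infeasible and what can be changed to correct it. A small infeasible subsystem answers the first question. It only partly answers the second, since relaxing one such subsystem may leave others in place. In this paper we ask how many of them must be exhibited before all the corrections of a network flow problem are accounted for.

Let $G=(N,A)$ be a directed network with n nodes and m arcs, without loops or parallel arcs. Node i has a real supply $b(i)$, the supplies sum to zero, and arc $(i,j)$ has a finite real capacity $u_{ij}\ge 0$. A *witness* is a set S of nodes whose *violation* $b(S)-u(S,N-S)$ is positive. By Gale's theorem [6], the problem is infeasible exactly when it has a witness. Aggarwal, Hao and Orlin [1] proved that finding a minimum witness is NP-hard, and that a minimal witness can be found within the time bound of one preflow push computation. They closed by suggesting a system in which the user explores witnesses by including or excluding nodes, and by raising the question of correcting the infeasibility.

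We formalize this as follows. The user specifies a set $D\subseteq N$ of *suspect* nodes. A set $Y\subseteq D$ is a *repair* if no witness excludes Y. Equivalently, some flow within the capacities has net outflow at least $b(i)$ at every node $i\notin Y$. In other words, all supplies can be shipped if the nodes of Y may absorb any amount.

A *complete diagnosis* is a family of witnesses such that every subset of D that is not a repair is disjoint from one of them. This is what a system must display in order to prove, by witnesses, that no correction has been overlooked. Let R be the number of inclusion-minimal repairs, and let W be the smallest size of a complete diagnosis. A long diagnosis is to be expected when R is large. The question is whether W is polynomially bounded in n and R.

The closest earlier result is due to Boros, Elbassioni, Gurvich and Khachiyan [2]. They consider an integer polymatroid function f on n elements and an integer $t\ge1$. If there are $\beta$ minimal sets with $f\ge t$, they show that there are at most $(n\beta)^{\log t}$ maximal sets with $f<t$. (All logarithms are to base 2.) For a network with integer data and largest violation $\Delta$, this gives
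$$W\le (nR)^{\log\Delta}.$$
This leaves two questions. First, the nearly tight examples in [2] are not given as networks, and networks might behave much better. For a single monotone linear inequality, for instance, the corresponding bound is $n\beta$, whatever the coefficients [3]; see [4] for other classes of inequalities. Second, the bound says nothing when the data are large, and for general polymatroids the dependence on t cannot be removed.

We answer both questions. We construct networks with $R<n$ and
$$W\ge n^{(1/8-o(1))\log n/\log\log n},$$
in which D is the set of demand nodes and all data are integers of absolute value at most n. Thus no rule for choosing witnesses, and no improvement in the time to find one, can make a complete diagnosis polynomial in n and R. In the other direction, we prove that
$$W\le (nR)^{O(\log n)}$$
for every D and all real data. The proof also gives an exponential lower bound on the size of any network whose minimal repairs are k disjoint pairs.

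Irreducible infeasible subsystems of flow networks, and their minimum covers, were studied in [8] and [9]. Those papers concern the structure and computation of a single subsystem or cover. Exponential lower bounds on network size are known for mimicking networks [11], [12]. They use dimension arguments and require cut values to be reproduced exactly. Our size bound concerns one explicit family of repairs, and prescribes only feasibility or infeasibility.

Section 2 gives the example. Section 3 outlines the upper bound and sets up its notation. Section 4 reviews the part of the argument of [2] that we use. Section 5 describes the construction that removes the dependence on the data, and Section 6 analyzes it and derives the remaining theorems. Section 7 concludes.

## 2 A Superpolynomial Lower Bound

We assume throughout that G is infeasible and that D is itself a repair. Thus $R\ge1$ and every repair is nonempty. The *trace* of a set is its intersection with D. A *conflict* is an inclusion-minimal trace of a witness. A *transversal* of a family of sets is a set that meets each of them. The following lemma is the usual duality between conflicts and diagnoses (see Reiter [14]).

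**Lemma 1** *The conflicts are the minimal transversals of the family of minimal repairs. Their number is W, and some complete diagnosis consists of W minimal witnesses.*

**Proof:** A set $X\subseteq D$ contains the trace of a witness if and only if $D-X$ is not a repair. This holds if and only if X meets every minimal repair, which proves the first statement.

If X is a conflict, then $D-X$ is not a repair, and every witness disjoint from $D-X$ has trace exactly X. A complete diagnosis therefore needs a separate witness for each conflict. Conversely, one witness for each conflict suffices, and each can be replaced by a minimal witness inside it. □

In our example the minimal repairs are the edges of a disjoint union of cliques. This is a standard family with many minimal transversals, and it is also used for polymatroids in [2]. The task is to realize it by a small network. We use the graphs of low degree polynomials as sets with small pairwise intersections, a device that goes back to Kautz and Singleton [10].

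**Theorem 1** *For infinitely many n there is an acyclic network with n nodes, whose supplies and capacities are integers of absolute value at most n, with the following property. If D is the set of demand nodes, then $R<n$ and $W\ge n^{(1/8-o(1))\log n/\log\log n}$.*

**Proof:** Let $k\ge3$, and let q be a prime with $k^2<q<2k^2$. There are $\ell=q^{k-1}$ polynomials of degree at most $k-2$ over the field $F_q$. The graph $\Gamma(g)\subseteq F_q^2$ of such a polynomial g has q points, and two distinct graphs share at most $k-2$ points. The network is as follows.

1. There is a *plant* with supply 1 for every k-tuple $v=(v_1,\dots,v_k)$ of points of $F_q^2$.
2. For each $e\in\{1,\dots,k\}$ there is an *e-hub* for every tuple of points indexed by $\{1,\dots,k\}-\{e\}$. Hubs have supply 0. For each e, plant v has an arc of capacity 1 to the e-hub obtained by deleting $v_e$ from v.
3. Every hub has an arc of capacity $k-2$ to a node t with demand $q^{2k}$.
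4. For each e and each polynomial g there is an *outlet* $(e,g)$ with demand 1. Plant v has an arc of capacity 1 to $(e,g)$ exactly when $v_e\notin\Gamma(g)$.
5. A *feeder* node has supply $k\ell$ and an arc of capacity 1 to every outlet.

The supplies sum to zero, and D consists of t and the outlets. We claim that $Y\subseteq D$ is a repair if and only if it contains two outlets with the same index e.

Suppose that Y contains $(e,g)$ and $(e,g')$, where $g\ne g'$. Saturate the arcs of the feeder. A plant with $v_e\notin\Gamma(g)\cap\Gamma(g')$ sends its unit to one of these two outlets. Every other plant sends its unit through its e-hub to t. The plants adjacent to one e-hub differ only in coordinate e, so each hub carries at most $k-2$ units. Every node $i\notin Y$ now has net outflow at least $b(i)$. Summing over any set S disjoint from Y gives $b(S)\le u(S,N-S)$, so Y is a repair.

Otherwise there are polynomials $g_1,\dots,g_k$ with $Y\subseteq\{t,(1,g_1),\dots,(k,g_k)\}$. Let S consist of the feeder, all outlets other than these k, the $q^k$ plants in $\Gamma(g_1)\times\dots\times\Gamma(g_k)$, and the $kq^{k-1}$ hubs adjacent to those plants. Then $b(S)=k+q^k$. No plant of S has an arc to an excluded outlet. Hence the arcs leaving S are k arcs of the feeder and the arcs from the hubs of S to t, and
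$$u(S,N-S)=k+k(k-2)q^{k-1}<k+q^k.$$
So S is a witness disjoint from Y, which proves the claim.

It follows that $R=k\binom{\ell}{2}$. A conflict consists of all but one of the outlets of each index, so $W=\ell^k=q^{k(k-1)}$. Also
$$n=q^{2k}+kq^{2k-2}+k\ell+2\le 2q^{2k}.$$
Therefore $R<n$ and $W\ge(n/2)^{(k-1)/2}$. Finally, $\log n=(4+o(1))k\log k$, so $k=(1/4+o(1))\log n/\log\log n$. □

## 3 Overview of the Upper Bound

We prove a slightly more general bound, which is the one needed for listing repairs. Fix any family $\mathcal C$ of $r\ge1$ repairs. A *$\mathcal C$-conflict* is a conflict that is also a minimal transversal of $\mathcal C$. Thus, for each node v of a $\mathcal C$-conflict X, some $C\in\mathcal C$ satisfies $X\cap C=\{v\}$. If $\mathcal C$ consists of all minimal repairs, then every conflict is a $\mathcal C$-conflict.

Let $M=n+m$, so that $M\le n^2$. We assume $M\ge4$, since the upper bound is trivial otherwise.

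The argument of [2] has two steps. A large family of conflicts contains a fairly large subfamily that can be repeatedly split into parts with feasible overlap. Violations then add up across the splits, so for integer data this subfamily has at most $\Delta$ members.

We keep the first step and replace the second. We assign each conflict a scale $\theta$. For a suitable class of conflicts with the same scale, we split every node and arc into polynomially many copies. After the splitting, no set has violation more than a polynomial multiple of $\theta$, while the conflicts of the subfamily still contribute at least $\theta/2$ each on average.

For this we need the violation to be additive, rather than merely supermodular. We obtain this from the familiar correspondence between cuts and closures (see Picard [13]). Call the members of $N\cup A$ *elements*. A *subgraph* is a set of elements that contains both ends of each of its arcs. Unions and intersections of subgraphs are subgraphs. A subgraph is *safe* if it is disjoint from some member of $\mathcal C$. Given weights w on the elements, we write $w(H)=\sum_{p\in H}w(p)$, so that
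$$w(H\cup H')+w(H\cap H')=w(H)+w(H').\tag{1}$$

**Lemma 2** *There are integer weights w with the following properties. The subgraph induced by any witness has positive weight. The node set of any subgraph of positive weight is a witness. Every set of elements has weight less than $2^{M^2}$.*

**Proof:** First give arc $(i,j)$ the weight $u_{ij}$, and give node i the weight $b(i)-\sum_j u_{ij}$. The weight of a subgraph is at most the violation of its node set, with equality for induced subgraphs. So the first two properties hold.

Now consider the linear system in M unknowns y that requires $y(H)\ge1$ for every subgraph of positive weight, and $y(H)\le0$ for every other subgraph. A multiple of the weights above satisfies it. Hence it has a solution obtained by setting some unknowns to zero and solving a nonsingular square subsystem of equations for the rest. By Cramer's rule, the coordinates of this solution are ratios of determinants of 0-1 matrices, with a common denominator. Multiplying by the absolute value of that denominator gives an integer solution w with $|w(p)|\le M!$. It retains the first two properties, and $M\cdot M!\le M^M<2^{M^2}$. □

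We use these weights from now on. Since the members of $\mathcal C$ are repairs,
$$w(T)\le0\quad\text{for every safe subgraph }T.\tag{2}$$

For each $\mathcal C$-conflict X with at least three nodes, choose an inclusion-minimal subgraph of positive weight whose trace is contained in X. We call it the *representative* of X. Its trace is exactly X, and each of its proper subgraphs has weight at most zero. There are at most $M^2$ conflicts with fewer than three nodes, so it remains to count the representatives.

## 4 Separable Families

A family of representatives is *separable* if every subfamily with at least two members can be partitioned into nonempty parts $\mathcal G_1,\mathcal G_2$ such that
$$\Big(\bigcup\mathcal G_1\Big)\cap\Big(\bigcup\mathcal G_2\Big)\ \text{ is safe.}\tag{3}$$
Every subfamily of a separable family is separable. The next lemma is a simple form of the binary tree construction of [2]. We include its proof for completeness.

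**Lemma 3** *For every integer $d\ge0$, a family of at least $(2nr)^d$ representatives contains a separable family with $2^d$ members.*

**Proof:** We use induction on d, the case $d=0$ being trivial. Let the family have $L\ge(2nr)^d\ge2$ members. Call a node of D *common* if fewer than $L/(2n)$ members omit it. More than half of the members, and hence at least two, contain every common node. The traces of distinct members are incomparable, so no trace consists only of common nodes.

For each member H, choose a node v of its trace that is not common, and a repair $C\in\mathcal C$ with $H\cap C=\{v\}$. Some pair $(v,C)$ is chosen by a family $\mathcal F_1$ of at least $L/(nr)$ members. The family $\mathcal F_2$ of members omitting v has size at least $L/(2n)$. These two families are disjoint, and $(\bigcup\mathcal F_1)\cap(\bigcup\mathcal F_2)$ is disjoint from C.

By induction, each $\mathcal F_i$ contains a separable family with $2^{d-1}$ members. The union of these two families is separable: a subfamily either lies within one of them, or is partitioned by them as in (3). □

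## 5 Types and Cores

We first assign a scale to each representative H. For $C\in\mathcal C$ and $\tau\ge1$, let $E(H,C,\tau)$ be the union of all subgraphs $T\subseteq H$ with
$$T\cap C=\emptyset\quad\text{and}\quad w(H)-w(T)<\tau.$$
Let $\theta\in\{2^0,2^1,\dots,2^{M^2-1}\}$, let $\mathcal D$ be a nonempty subfamily of $\mathcal C$, and let Z be a nonempty subset of H. We say that H has *type* $(\theta,\mathcal D,Z)$ if the following two conditions hold.

(A) The sets $E(H,C,2\theta)$ with $C\in\mathcal D$ cover H.

(B) None of the sets $E(H,C,\theta)$ with $C\in\mathcal C$ contains Z.

A representative may have several types.

**Lemma 4** *Every representative H has*

*(i) a type with $\mathcal D=\mathcal C$ and $|Z|=1$;*

*(ii) a type with $|\mathcal D|\le1+\log M$ and $|Z|\le1+\log r$.*

**Proof:** For $\tau=1$ all the sets $E(H,C,\tau)$ are empty, by (2) and $w(H)\ge1$. For $\tau\ge2^{M^2}$, the set $E(H,C,\tau)$ contains every subgraph of H that is disjoint from C. In that case three of these sets cover H. To see this, take distinct nodes $v_1,v_2,v_3$ of the trace of H, and repairs $C_i\in\mathcal C$ with $H\cap C_i=\{v_i\}$. Every element of H lies in a subgraph of H with at most two nodes, and this subgraph misses one of the $C_i$. In particular, $r\ge3$.

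Put $s=r$ for part (i), and $s=\lfloor\log M\rfloor+1$ for part (ii). In both cases $s\ge3$. Let $\theta$ be the largest power of two for which H cannot be covered by s or fewer of the sets $E(H,C,\theta)$. Then $1\le\theta<2^{M^2}$, and (A) holds for some $\mathcal D$ with $|\mathcal D|\le s$.

In part (i), condition (A) then holds for $\mathcal D=\mathcal C$. Some element of H lies in none of the sets $E(H,C,\theta)$, and we let Z consist of this element.

In part (ii), start with $Z_0=H$. While $Z_0$ is nonempty and some $E(H,C,\theta)$ contains at least half of it, delete that set from $Z_0$. After j steps we have $|Z_0|\le M/2^j$, so there are at most s steps. By the choice of $\theta$, the final $Z_0$ is nonempty, and each $E(H,C,\theta)$ contains less than half of it. Draw $\lfloor\log r\rfloor+1$ elements of $Z_0$ independently and uniformly. They all lie in a given $E(H,C,\theta)$ with probability less than $1/r$. Hence some outcome is a set Z satisfying (B). □

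Now fix a family $\mathcal H$ of representatives with a common type $(\theta,\mathcal D,Z)$, and put $s=|\mathcal D|$. By (A), (B) and (2), every $H\in\mathcal H$ has the following properties.

(P1) Every subgraph of H has weight at most $2\theta$.

(P2) Every element of H lies in a subgraph $T\subseteq H$ that is disjoint from a member of $\mathcal D$ and has $w(T)\ge-2\theta$.

(P3) If T is a safe subgraph with $Z\subseteq T\subseteq H$, then $w(H)-w(T)\ge\theta$.

For (P1), note that (A) provides a safe T with $w(H)\le w(H)-w(T)<2\theta$, and that proper subgraphs of H have weight at most zero.

Call a subgraph *mild* if it is safe or is contained in a member of $\mathcal H$. Every subgraph of a mild subgraph is mild, and mild subgraphs have weight at most $2\theta$. We construct a family $\mathcal Q_p$ of subgraphs for each element p, in three steps.

1. For each element p and each $C\in\mathcal D$, consider all subgraphs T of the network with $p\in T$, $T\cap C=\emptyset$ and $w(T)\ge-2\theta$. If there are any, let $K(p,C)$ be their intersection. Let $\mathcal K$ be the family of all the subgraphs $K(p,C)$, so that $|\mathcal K|\le Ms$.
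2. Separately for each element p, take all members of $\mathcal K$ that contain p and put each in a class by itself. For a class $\alpha$, write $I(\alpha)$ for the intersection of its members. While there are distinct classes $\alpha,\alpha'$ such that $I(\alpha)\cup I(\alpha')$ is mild, merge them.
3. Let $\mathcal Q_p$ consist of the subgraphs $I(\alpha)$ of the final classes for p. We call these the *cores of p*.

Each element has at most $Ms$ cores. A *copy* of p is a pair $(p,Q)$ with $Q\in\mathcal Q_p$, and it has weight $w(p)$. The weight of a set of copies is the sum of their weights. For a subgraph B, let
$$B^*=\{(p,Q): Q\in\mathcal Q_p,\ Q\subseteq B\}.$$
A set U of copies is *closed* if $Q^*\subseteq U$ whenever $(p,Q)\in U$. Every $B^*$ is closed, and unions and intersections of closed sets are closed. The *support* $\langle U\rangle$ is the union of the cores Q over all $(p,Q)\in U$. It is a subgraph.

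## 6 Proof of the Upper Bound and Its Consequences

The analysis has four steps, which we list before proving them.

(1) Every core has weight at least $-4M^2s\theta$. Each core, and each member of $\mathcal H$, contains exactly one core of each of its elements.

(2) A closed set with mild support has the same weight as its support.

(3) Every closed set has weight at most $4M^5s^2\theta$.

(4) A separable family of $L\ge2$ members that use the same copies of the elements of Z yields a closed set of weight at least $L\theta/2$.

The scale $\theta$ cancels when the last two statements are compared. Put $\Lambda=4M^2s\theta$.

**Lemma 5** *The cores have the following properties.*

*(a) Every core of p contains p, is safe, and has weight at least $-\Lambda$.*

*(b) A mild subgraph contains at most one core of any given element.*

*(c) If B is a core or a member of $\mathcal H$, and $p\in B$, then B contains a core of p.*

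**Proof:** (a) The first two assertions follow from the construction. If T and T' are subgraphs disjoint from the same repair C, then (1) and (2) give $w(T\cap T')\ge w(T)+w(T')$. Since there are only M elements, $K(p,C)$ is already the intersection of at most M of the subgraphs that define it. Hence $w(K(p,C))\ge-2M\theta$.

We claim that every class $\alpha$ arising in step 2 satisfies
$$w(I(\alpha))-2\theta\ge-|\alpha|(2M+2)\theta.$$
We have just shown this for classes with one member. When $\alpha$ and $\alpha'$ are merged, $I(\alpha)\cup I(\alpha')$ has weight at most $2\theta$. By (1),
$$w(I(\alpha\cup\alpha'))-2\theta\ \ge\ \big(w(I(\alpha))-2\theta\big)+\big(w(I(\alpha'))-2\theta\big),$$
so the claim follows by induction. The weight bound follows from $|\alpha|\le Ms$ and $2M+2\le4M$.

(b) If a mild subgraph contained two cores of p, their union would be mild, and step 2 would not have stopped.

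(c) Suppose first that $B\in\mathcal H$. By (P2), B contains $K(p,C)$ for some $C\in\mathcal D$. This subgraph belongs to a final class for p, so it contains the core of that class.

For cores we prove the following statement. *If a class $\alpha$ occurs at any time in step 2, for any element, and $p\in I(\alpha)$, then $\alpha$ is contained in a single final class for p.* This is clear if $|\alpha|=1$. Otherwise $\alpha$ was formed by merging classes $\alpha'$ and $\alpha''$. Both $I(\alpha')$ and $I(\alpha'')$ contain p. By induction, $\alpha'$ and $\alpha''$ lie in final classes $\beta'$ and $\beta''$ for p. Then
$$I(\beta')\cup I(\beta'')\subseteq I(\alpha')\cup I(\alpha''),$$
and the right side is mild. Since step 2 has stopped for p, we have $\beta'=\beta''$. This proves the statement.

Now let $B=I(\alpha)$ be a core and let $p\in B$. If $\beta$ is the final class for p that contains $\alpha$, then $I(\beta)\subseteq B$. □

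**Lemma 6** *If U is closed and $\langle U\rangle$ is mild, then U consists of exactly one copy of each element of $\langle U\rangle$. Hence $w(U)=w(\langle U\rangle)$. In particular, $w(B^*)=w(B)$ when B is a core or a member of $\mathcal H$.*

**Proof:** If $(p,Q)\in U$, then $p\in Q\subseteq\langle U\rangle$. By Lemma 5(b), U contains at most one copy of each element. Conversely, let $p\in\langle U\rangle$. Then $p\in Q'$ for some $(p',Q')\in U$. By Lemma 5(c), $Q'$ contains a core Q of p, and $(p,Q)\in U$ because U is closed. For the last assertion, B is mild, and $\langle B^*\rangle=B$ by Lemma 5(c). □

**Lemma 7** *Every closed set U has weight at most $4M^5s^2\theta$.*

**Proof:** There are at most $M^2s$ copies, and U is the union of the sets $Q^*$ with $(p,Q)\in U$. Build U from the empty set by adding these sets one at a time. Adding $Q^*$ to the current closed set $U'$ increases the weight by
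$$w(Q^*)-w(U'\cap Q^*).$$
The first term equals $w(Q)$, which is at most zero by (2).

The set $U'\cap Q^*$ is closed, and its support lies in the safe subgraph Q. By Lemma 6, it has at most M members and the same weight as its support. That support is therefore a union of at most M cores, all contained in Q. For subgraphs $B,B'\subseteq Q$, relations (1) and (2) give $w(B\cup B')\ge w(B)+w(B')$. So $w(U'\cap Q^*)\ge-M\Lambda$ by Lemma 5(a).

Each addition thus increases the weight by at most $M\Lambda$, and $w(U)\le M^2s\cdot M\Lambda=4M^5s^2\theta$. □

**Lemma 8** *The family $\mathcal H$ can be partitioned into at most $(Ms)^{|Z|}$ groups so that every separable subfamily of a group has at most $8M^5s^2$ members.*

**Proof:** By Lemma 5, each $H\in\mathcal H$ contains exactly one core of each element of Z. Put two members in the same group if all these cores agree. There are at most $(Ms)^{|Z|}$ groups.

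For a subfamily $\mathcal G$ of a group, let $U(\mathcal G)=\bigcup_{H\in\mathcal G}H^*$. This set is closed. We show by induction on $|\mathcal G|$ that
$$w(U(\mathcal G))\ge|\mathcal G|\,\theta/2\quad\text{if $\mathcal G$ is separable and }|\mathcal G|\ge2.\tag{4}$$

Partition $\mathcal G$ as in (3). Put $U_i=U(\mathcal G_i)$ and $T=\langle U_1\cap U_2\rangle$. The subgraph T lies in both $\bigcup\mathcal G_1$ and $\bigcup\mathcal G_2$, so it is safe. It contains Z, because all members of the group use the same copies of the elements of Z. By Lemma 6,
$$w(U(\mathcal G))=w(U_1)+w(U_2)-w(T).$$

If both parts have at least two members, then (4) follows from the induction hypothesis and (2).

Otherwise we may suppose that $\mathcal G_1=\{H\}$. Then $Z\subseteq T\subseteq H$, and (P3) gives
$$w(U_1)-w(T)=w(H)-w(T)\ge\theta.$$
If $|\mathcal G_2|\ge2$, then (4) follows by applying the induction hypothesis to $\mathcal G_2$. If $\mathcal G_2=\{H'\}$, it follows from $w(U_2)=w(H')>0$.

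Comparing (4) with Lemma 7 gives $|\mathcal G|\le8M^5s^2$. □

**Theorem 2** *For any real supplies, any finite capacities, any suspect set D and any family $\mathcal C$ of $r\ge1$ repairs, there are at most $(Mr)^{19\log M}$ $\mathcal C$-conflicts. In particular, $W\le(nR)^{O(\log n)}$.*

**Proof:** Put $\lambda=\log M\ge2$ and $z=1+\log r$. Give each representative one type as in Lemma 4(ii). There are at most $M^2r^{1+\lambda}M^z$ such types. Each has $s\le1+\lambda\le M$, so Lemma 8 divides its representatives into at most $M^{2z}$ groups. The total number of groups is at most
$$M^2r^{1+\lambda}M^{3z}=M^5r^{1+4\lambda}\le(Mr)^{4.5\lambda}.$$

A separable subfamily of a group has at most $8M^7$ members. Apply Lemma 3 with $d=\lfloor\log(8M^7)\rfloor+1\le4+7\lambda$. Each group then has fewer than
$$(2nr)^{4+7\lambda}\le(Mr)^{13.5\lambda}$$
members, where we used $2nr\le(Mr)^{3/2}$ and $4+7\lambda\le9\lambda$.

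Including the conflicts with fewer than three nodes, the total is at most $M^2+(Mr)^{18\lambda}\le(Mr)^{19\lambda}$. For the last statement, let $\mathcal C$ be the family of all minimal repairs, and use Lemma 1 and $M\le n^2$. □

The other kind of type in Lemma 4 gives a lower bound on the size of a network.

**Theorem 3** *Let $k\ge3$. Suppose that the minimal repairs of a network, for some suspect set, are exactly k disjoint pairs of nodes. Then, whatever the supplies and capacities, $2^k\le8k^3(n+m)^9$. In particular, $n\ge2^{k/18}/(2k)^{1/6}$.*

**Proof:** Let $\mathcal C$ consist of the k pairs. The conflicts are the $2^k$ sets that contain one node from each pair and no other node. Their representatives form a separable family. Indeed, in any subfamily with at least two members, there is a pair on which the members do not all make the same choice. Partitioning the subfamily by that choice satisfies (3).

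Give each representative one type as in Lemma 4(i). There are at most $M^3$ such types. By Lemma 8, each yields at most $Mk$ groups. Each group is itself separable, so it has at most $8M^5k^2$ members. Hence $2^k\le8M^9k^3$. □

The true minimum number of nodes is therefore $2^{\Theta(k)}$. For the upper bound, give the 2k suspect nodes supply zero. For each choice of one node from every pair, add a node of supply 1 with arcs of capacity 1 to the k chosen nodes. Finally, add an isolated node carrying all the demand.

Theorems 2 and 3 depend on the fact that nodes, rather than arcs, are relaxed. Suppose that $k+1$ units must be sent from a source to a sink along k disjoint paths, each consisting of two arcs of capacity 1. The minimal sets of capacity bounds whose removal restores feasibility are the k paths, and there are $2^k$ minimal infeasible sets of bounds. So Theorem 2 has no analogue for arc bounds, or for linear programs in general. Moreover, by Theorem 3, no network of subexponential size has suspect nodes that reproduce the repairs of these 2k arcs.

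Theorem 2 can be made algorithmic by the standard joint generation method (see [7], [2]). We use the following result of Fredman and Khachiyan [5]. Suppose we are given a family of subsets of an n-element set and a list of its minimal transversals, with L sets in all. Then one can find a further minimal transversal, or determine that there is none, in time $n^{O(1)}L^{O(\log L)}$.

**Theorem 4** *Given $r\ge1$ minimal repairs, one can find another minimal repair, or determine that there is none, with $(nr)^{O(\log n)}$ maximum flow computations and $2^{O(\log^2n\,\log^2(nr))}$ additional time. If there is none, the algorithm also returns a complete diagnosis of size W.*

**Proof:** Let $\mathcal C$ be the given family. Generate its minimal transversals X one at a time. For each, use one maximum flow computation to maximize the violation over all node sets disjoint from $D-X$.

If no witness is found, then $D-X$ is a repair. At most n further tests reduce it to a minimal repair, and we stop. This repair is disjoint from X, so it is not in $\mathcal C$.

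If a witness is found, then X contains a conflict. That conflict is a transversal of $\mathcal C$, so it equals X. Thus X is a $\mathcal C$-conflict, and by Theorem 2 this case occurs at most $(nr)^{O(\log n)}$ times. The stated bounds follow.

Finally, suppose that the minimal transversals are exhausted. If $Y\subseteq D$ contains no member of $\mathcal C$, then $D-Y$ contains a minimal transversal, so Y is disjoint from one of the witnesses found. Hence $\mathcal C$ contains every minimal repair. The witnesses found, one for each conflict, form a complete diagnosis. □

## 7 Conclusion

Among networks with n nodes, a specified suspect set and at most n minimal repairs, the number of witnesses needed for a complete diagnosis can be $n^{\Omega(\log n/\log\log n)}$ and is always $n^{O(\log n)}$. The lower bound uses small integer data, and the upper bound allows arbitrary real data. A system built on the minimal witness algorithm of [1] can therefore account for every correction with a quasi-polynomial number of witnesses, but not always with a polynomial number.

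Three questions remain open. The first is the factor $\log\log n$ between the two exponents. The second is whether W can be superpolynomial in n and R when every node is suspect; Theorem 2 covers this case, but Theorem 1 does not. The third is whether large data really make a complete diagnosis longer, in the worst case for given n and R, than polynomially bounded data do. We also stress that Theorem 1 bounds the number of witnesses. It does not bound the running time of methods that list the repairs without exhibiting witnesses.
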